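# LSH Forest: Below the Data-Dependent Hashing Exponent in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Andoni, Razenshteyn and Shekel Nosatzki [ARS17] showed that LSH Forest with pivots solves $c$-approximate near neighbor search in the Hamming space with exponent about $0.73/c$. The best hashing exponent in high dimension is $1/(2c-1)$ [AR15]. We show that a forest whose data points carry weights reaches $1/(2c-1)+\varepsilon$ with one pivot per node, and goes strictly below $1/(2c-1)$ in logarithmic dimension with more pivots.

For every $c>1$, every radius and every dataset in dimension $d\le C\ln n$, we obtain the exponent $\frac1{2c-1}-\Omega_c(1/C)$. For $c\ge4$, radius $r$ and any dimension, we obtain query time and space per point $n^\varepsilon\big(1+\frac{\ln n}{2(c-3)r}\big)^r\mathrm{poly}(d)$. Finally, we determine the exact exponent of the tries studied in [ARS17]. It is $\log_2\frac{2c-1}{2c-2}$, and one pivot per node attains it.

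## 1 Introduction

**Nearest Neighbor Search.** An instance of the $(c,r)$-approximate near neighbor problem (ANN) is a set $P$ of $n$ points in $\{0,1\}^d$. After preprocessing $P$, we receive a query $q$ that lies within distance $r$ of some data point, and we must find a data point within distance $cr$. We say that a data structure has *exponent* $\rho$ if it uses space $n^{1+\rho}\mathrm{poly}(d)$ and query time $n^\rho\mathrm{poly}(d)$. Locality-Sensitive Hashing (LSH) gives $\rho=1/c$ [IM98], which is optimal for hash families that ignore the data [OWZ14].

**Data-dependent hashing.** Partitions that adapt to the dataset do better [AINR14]. The best exponent they are known to give is $\frac1{2c-1}+o(1)$ [AR15], obtained by recursively decomposing $P$ into dense clusters and pseudo-random parts. There are matching lower bounds for hashing when $d=\omega(\log n)$ [AR16, ALRW17]. The authors of [AR16] conjectured that one can do better when $d=O(\log n)$. Such gains are known for special instances on the sphere [BDGL16]. We know of no earlier result of this kind that covers all datasets, radii and approximation factors.

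**LSH Forest.** LSH Forest [BCG05] stores the dataset in several tries, each reading the coordinates in a random order. In [ARS17], each node also keeps $k$ *pivots* near the mean of its points, along with $\Theta(\log n)$ random ones, and the query is compared with all pivots on its path. For $c>2$, the main theorem of [ARS17] gives
$$\rho=\frac1{\ln4}\cdot\frac1c\cdot\Big(1+O\Big(\frac1k\Big)\Big)+O\Big(\frac1{c^2}\Big).$$
This beats LSH for large $c$ and needs no decomposition, but it falls short of [AR15].

### 1.1 Our results

We close the gap between forests and [AR15], and then go past [AR15] when the dimension or the radius is logarithmic.

**Theorem 1.1 (informal).** *On worst-case datasets, weighted LSH Forests with pivots achieve the following exponents.*

| Regime | Exponent |
|---|---|
| $c>1$, any $d$ and $r$, one pivot per node | $\frac1{2c-1}+\varepsilon$ |
| $c>1$, $d\le C\ln n$, any $r$ | $\frac1{2c-1}-\frac{c-1}{200\,C\,(2c-1)^3}$ |
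| $c\ge4$, any $d$ and $r$ | $\frac r{\ln n}\ln\big(1+\frac{\ln n}{2(c-3)r}\big)+\varepsilon$ |

These forests split their nodes by a softened form of Bit Sampling. Our second result shows that some such change is necessary.

**Theorem 1.2 (informal).** *For $c\ge3/2$, ordinary random tries with one pivot per node achieve the exponent $\log_2\frac{2c-1}{2c-2}$. No choice of $n^{o(1)}$ pivots per node does better.*

**Discussion of the theorem statement.** The first exponent in Theorem 1.1 is that of [AR15], reached by a different algorithm. We use it as a building block. The other two are the quantitative improvements.

The second exponent saves a polynomial factor in both time and space, for all constants $c>1$ and $C$. The third is below $1/(2c-1)$ whenever $r\le(\ln n)/23$ and $\varepsilon$ is small. It also improves the leading constant as $c\to\infty$. If $cr\le C\ln n$, and in particular if $d\le C\ln n$, it is at most
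$$\frac{C\ln\big(1+\frac1{2C}\big)}{c-3}+\varepsilon .$$
The numerator is always less than $1/2$. For $cr\le\ln n$ it is below $0.41$, against $0.73$ in [ARS17] and $0.5$ in [AR15].

We do not improve on [AR15] when $r=\omega(\log n)$. The constants hidden in Theorem 1.1 are very large, and we make no claim that it is practical.

**Discussion of the algorithm.** Each node holds a probability distribution on its points. Progress is measured by the weight of the near neighbor instead of the size of the node. Points that are hard to isolate receive weight from points that are easy to isolate. As a result, a bound that holds on average over the points of a node holds for each of them.

The exponent of a node turns out to be $1/(2b-1)$, where $br$ is the *average* distance from an unanswered query to the node's points. One random pivot guarantees $b\approx c$. In logarithmic dimension, polynomially many pivots force $b>c$. We can afford that many in the upper part of the forest, where the query visits few nodes.

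### 1.2 Related work

The closest work is [ARS17], from which we take the induction along the query path and the use of well-separated pivots near a mean. Andoni and Beaglehole [AB22] optimize the distribution of coordinates in LSH Forest by multiplicative weights, with a worst-case exponent of about $1/c$. Our weights are on the points.

For $n=2^{\Theta(d)}$, the spherical filters of [BDGL16] beat the high-dimensional exponent when the far points are orthogonal to the query. Random datasets are treated in [Dub10, MO15, Laa15], and coordinate-based filter trees for set similarity in [AK20]. Function inversion improves the low-space end of the time–space trade-off [McC24]. For small radii, errata trees [CGL04] solve the exact problem with overhead about $O(\log n)^r/r!$. Up to $n^\varepsilon$, our third bound saves a factor $\Omega(c)^r$ over this when $cr\le\ln n$.

We borrow several tools. The random part of our weight update is a discrete form of stochastic localization [Eld13]. Points choose children by correlated sampling [KT02], and the analysis tunes one parameter by online gradient descent [Zin03]. The pivot arguments use nets [HW87] and ideas behind the Johnson and Elias–Bassalygo bounds for codes.

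## 2 Preliminaries

We assume that $r\ge1$ is an integer, that $cr\le d$, and that the data points are distinct, so $d\ge\log_2n$. Hidden constants may depend on $c$, $C$ and $\varepsilon$, and $n$ is large. A word can hold a real number.

Throughout, we fix a query $q$ and a point $p^*\in P$ with $\|p^*-q\|_1\le r$. A data point *answers* $q$ if it is within distance $cr$ of $q$. A data structure solves $(c,r)$-ANN if it finds an answer with probability at least $0.9$. Since answers can be checked, any constant success probability suffices.

For $x,y\in[0,1]^d$, let $\Delta(x,y)=\sum_i(x_i+y_i-2x_iy_i)\in[0,d]$. This function is affine in each argument, and equals $\|x-y\|_1$ if one argument is Boolean.

Let $\nu$ be a distribution on the cube with mean $\mu=\mu(\nu)$. For Boolean $x$, put $A(x,\nu)=\|x-\mu\|_2^2$ and $V(\nu)=\sum_i\mu_i(1-\mu_i)$. One checks coordinate by coordinate that, for independent $p,p'\sim\nu$,
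$$A(x,\nu)+V(\nu)=\mathrm E\|x-p\|_1=\Delta(\mu,x),\qquad V(\nu)=\mathrm E\,A(p,\nu)=\tfrac12\mathrm E\|p-p'\|_1. \tag{2.1}$$

We use the parity embedding of [KOR00] in the following form.

**Lemma 2.1.** *Fix constants $\Lambda\ge1$ and $\zeta\in(0,1)$. There is a random map $\psi:\{0,1\}^d\to\{0,1\}^{d'}$, with $d'=O(\log n)$, such that the following holds for $\kappa=\zeta d'/(2\Lambda^2r)$. For any $n+1$ points, with probability at least $0.99$, every pair $x,y$ of them satisfies*
$$\min\{\|x-y\|_1,\Lambda r\}-\zeta r\ \le\ \|\psi(x)-\psi(y)\|_1/\kappa\ \le\ \|x-y\|_1+\zeta r .$$

*Proof.* Each output bit is the parity of a random set that contains each coordinate with probability $\alpha=\zeta/(2\Lambda^2r)$. Points at distance $u$ differ in this bit with probability $\frac12(1-(1-2\alpha)^u)$. This probability increases with $u$ and lies in $[\alpha u-\alpha^2u^2,\alpha u]$. For $u\le\Lambda r$ we have $\alpha u^2\le\zeta r/2$. Now apply Hoeffding's inequality with the constant deviation $\alpha\zeta r/2$. ∎

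## 3 Generic LSH Forest with weights

A node holds a set $S\subseteq P$ and a distribution $\nu$ with support $S$. A *node rule* is a randomized procedure that builds two objects from $(S,\nu)$:

- a *local search*, which compares the query with some points of $S$, called pivots;
- a *split*, which consists of disjoint sets $S_1,\dots,S_L\subseteq S$, distributions $\nu^k$ on the nonempty $S_k$, and a map $g$ from queries to $\{1,\dots,L,\perp\}$.

Here $L$ is a constant, and the sets $S_k$ need not cover $S$. The forest also uses an *inner* data structure for sets of at most $m$ points. For $m=1$ the inner structure just stores the point.

**Algorithm 1** Weighted LSH Forest

```
function BuildTree(S, ν, h)
    create a node v and apply the node rule to (S, ν)
    build the inner structure on {p ∈ S : ν(p) ≥ 1/m}
    if h > 0 then
        for every nonempty S_k, let child k be BuildTree(S_k, ν^k, h−1)
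    return v

function QueryTree(v, q)
    if the local search or the inner structure of v answers q then
        return the answer
    if v has a child numbered g(q) then return QueryTree(that child, q)
    return ⊥
```

A data structure or a node rule has *cost* $Q$ if its query time is at most $Q$, and its space and expected construction time on a set $S$ are at most $Q|S|$.

**Definition 3.1.** *The* gain *of a split is $X=\min\{L,\nu^k(p^*)/\nu(p^*)\}$ if $g(q)=k$ and $p^*\in S_k$, and is $X=0$ if there is no such $k$. A node rule is $\rho$-good if there is a constant $\pi>0$ such that, for every $(S,\nu)$ with $p^*\in S$,*

- *either the local search answers $q$ with probability at least $\pi$,*
- *or $\mathrm E[X^\rho]\ge2$.*

**Lemma 3.1.** *Let $0<\rho\le1$ and $1\le m\le N\le n$. Suppose that a $\rho$-good rule and the inner structure both have cost at most $Q$. Suppose also that the inner structure answers $q$ with probability at least $0.9$ whenever its set contains $p^*$. Then sets of at most $N$ points have a data structure with the same guarantee and cost $O((N/m)^\rho\,Q\log n)$.*

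*Proof.* Assume $\pi\le0.9$. We claim that if $p^*\in S$ and $0\le w\le\min\{L,m\nu(p^*)\}$, then BuildTree$(S,\nu,h)$ answers $q$ with probability at least
$$\pi\big((w/L)^\rho-2^{-h}\big).$$
This is trivial if the bound is not positive, which covers $h=0$. If $w\ge1$, then $p^*$ is in the inner structure. In that case, and under the first alternative of Definition 3.1, the success probability is at least $\pi$.

Otherwise $w<1$ and $\mathrm E[X^\rho]\ge2$. When $X>0$, the value $wX$ is admissible in the child to which $q$ moves. By induction, the success probability is at least
$$\pi\,\mathrm E\big[(wX/L)^\rho-2^{-(h-1)}\big]\ge2\pi\big((w/L)^\rho-2^{-h}\big),$$
which proves the claim.

At the root, take $\nu$ uniform, $w=m/N$ and $h=\lceil\log_2(2LN)\rceil$. One tree succeeds with probability $\Omega((m/N)^\rho)$. Its cost is $O(Qh)$, because the sets on each level are disjoint. We build $O((N/m)^\rho)$ independent trees. ∎

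## 4 LSH Forest and soft Bit Sampling

We now state Theorem 1.1 formally.

**Theorem 4.1.** *Fix $c>1$, $C\ge1$ and $\varepsilon>0$. In each case below, $(c,r)$-ANN over any $n$ points of $\{0,1\}^d$ can be solved with worst-case query time $n^\rho\mathrm{poly}(d)$, and with space and expected preprocessing time $n^{1+\rho}\mathrm{poly}(d)$.*

*(a) For all $d$ and $r$, with $\rho=\frac1{2c-1}+\varepsilon$ and one pivot per node.*

*(b) For $d\le C\ln n$ and all $r$, with $\rho=\frac1{2c-1}-\frac{c-1}{200C(2c-1)^3}$.*

*(c) For $c\ge4$ and all $d$ and $r$, with $n^\rho=n^\varepsilon\big(1+\frac{\ln n}{2(c-3)r}\big)^r$.*

The three parts use the same kind of split and differ in their pivots.

### 4.1 Construction

Let $\rho\in(0,1]$, and let $\xi$ be the reciprocal of a large integer. Put
$$s=\frac{1+\rho}2,\qquad \eta=\xi^3,\qquad J=\xi^{-5},\qquad T=\xi^{-13},\qquad L=2^T .$$
Let $\Gamma$ be the set of multiples of $\xi^3$ in $[-\ln\frac1\xi,\ln\frac1\xi]$.

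At a node $(S,\nu)$, let $\mathcal N$ be the set of distributions $\nu'$ with $\nu'\le L\nu$ pointwise. The split takes as input a *certificate*, which is a function $\phi:S\times\mathcal N\to[-5d,5d]$. It is built from *probes*. A probe makes $T$ steps, grouped into $J$ blocks of equal length.

**Algorithm 2** Sampling a probe

Set $\nu_0=\nu$. For $t=0,\dots,T-1$:

1. If step $t$ starts a block, draw $\theta_t$ uniformly from $\Gamma$. Otherwise let $\theta_t=\theta_{t-1}$.
2. Draw a uniform coordinate $i$ and a uniform sign $\sigma$. Let $u_t(x)=\eta\sigma\,(x_i-\mu(\nu_t)_i)$.
3. Let $w_t(p)=\frac{s\eta^2}{2d}\big(\mathrm E_{p'\sim\nu_t}\phi(p',\nu_t)-\phi(p,\nu_t)\big)$.
4. Let $\nu_{t+1}(p)=\nu_t(p)\big(1+e^{\theta_t/2}u_t(p)+w_t(p)\big)$.

Output $\nu_T$ and the two scores
$$F(x)=\prod_t\big(1+e^{\theta_t/2}u_t(x)\big),\qquad G(x)=\prod_t\big(1+e^{-\theta_t/2}u_t(x)\big).$$

We have $|e^{\pm\theta_t/2}u_t|\le\xi^{5/2}$ and $|w_t|\le5\eta^2$, so all the factors lie in $[\frac12,\frac32]$. Both $u_t$ and $w_t$ have mean zero under $\nu_t$. Hence $\nu_t\in\mathcal N$ for all $t$, and $F,G\le L$. Since the signs are uniform, $\mathrm EF(x)=\mathrm EG(x)=1$ for every $x$.

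To split a node, draw $L$ independent probes, and give each an independent threshold $U$, uniform in $[0,L]$. A probe *accepts* a data point $p$ if $F(p)\ge U$, and accepts a query $q$ if $G(q)\ge U$. Each data point or query moves to the child of the first probe that accepts it, if there is one. The weights of a child are its probe's $\nu_T$, conditioned on the child's points.

The map $g$ occupies $O(1)$ words and reads $O(1)$ coordinates. Building the split takes time $O(d|S|)$ plus $O(|S|)$ evaluations of $\phi$.

#### 4.1.1 Intuition

A step helps when $p^*$ and $q$ are far from the mean compared with their distance to each other. For $\theta=0$, and without the term $w_t$, its benefit is proportional to
$$\rho\,\big(A(p^*,\nu_t)+A(q,\nu_t)\big)-sr .$$
The certificate is a lower bound on the sum in parentheses that can be computed without knowing $q$. The term $w_t$ moves weight toward points with small certificates, and so replaces the certificate of $p^*$ by the average certificate. If the average is $br$, the benefit is positive exactly when $\rho>1/(2b-1)$.

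One difficulty remains. A probe accepts both points with probability proportional to $\min\{F(p^*),G(q)\}$, so the two scores must grow at the same rate. The parameter $\theta$ balances them. It changes rarely, so guessing it at random costs little.

### 4.2 Analysis

We first show that a good sequence of values of $\theta$ exists.

**Lemma 4.1.** *Let $\xi\le1/4$. In each round $j=1,\dots,J$, a player picks $\theta_j\in\Gamma$ and then sees $\alpha_j,\beta_j\in[0,1]$, which may depend on all choices so far. Some deterministic strategy always ensures*
$$\sum_j(e^{\theta_j}\alpha_j+e^{-\theta_j}\beta_j)\le\sum_j(\alpha_j+\beta_j)+\xi J,\qquad \Big|\sum_j(e^{\theta_j}\alpha_j-e^{-\theta_j}\beta_j)\Big|\le3\xi J .$$

*Proof.* Write $\Theta=\ln\frac1\xi$ and $g_j=e^{\theta_j}\alpha_j-e^{-\theta_j}\beta_j$, so that $|g_j|\le1/\xi$. Start from $z_1=0$. Play $z_j$ rounded toward zero into $\Gamma$, and let $z_{j+1}$ be $z_j-\xi^3g_j$ clipped to $[-\Theta,\Theta]$.

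Summing $z_{j+1}^2\le z_j^2-2\xi^3z_jg_j+\xi^4$ gives $\sum z_jg_j\le\xi J/2$. Hence $\sum\theta_jg_j\le\xi J/2+\xi^2J\le\xi J$. The first inequality follows, because $g_j$ is the derivative at $\theta_j$ of the convex function $e^\theta\alpha_j+e^{-\theta}\beta_j$.

Clipping at $\Theta$ requires $g_j<0$ and $\theta_j\ge\Theta-2\xi^2$. Then $|g_j|\le e^{-\theta_j}\le2\xi$, so clipping moves the point by at most $2\xi^4$. The same holds at $-\Theta$. Therefore $\xi^3|\sum g_j|\le\Theta+2\xi^4J\le3\xi^4J$. ∎

The next lemma is the core of the analysis. In it, $r$ may be any real number.

**Lemma 4.2.** *Let $\varepsilon,\delta\in(0,1]$, and let $\xi$ be at most a small absolute constant times $\varepsilon\delta$. Suppose that $\|p^*-q\|_1\le r$, that $r\ge\delta d$, and that $(2b-1)\rho\ge1+\varepsilon$. Suppose also that $p^*\in S$ and that every $\nu'\in\mathcal N$ satisfies*
$$\mathrm E_{p\sim\nu'}\phi(p,\nu')\ge br, \tag{4.1}$$
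$$A(p^*,\nu')+A(q,\nu')\ge\phi(p^*,\nu'). \tag{4.2}$$
*Then the gain of the split satisfies $\mathrm E[X^\rho]\ge4$.*

*Proof.* For one probe, write $F=F(p^*)$, $G=G(q)$ and $W=\nu_T(p^*)/\nu(p^*)\le L$. Put $Z=\min\{F,G\}\,W^\rho$.

A probe accepts at least one of $p^*,q$ with probability at most $2/L$. If the first such probe accepts both, then $X\ge W$. So
$$\mathrm E[X^\rho]\ge\sum_{k=1}^L\Big(1-\frac2L\Big)^{k-1}\frac{\mathrm EZ}L\ge\frac{1-e^{-2}}2\,\mathrm EZ ,$$
and it suffices to prove $\mathrm EZ\ge10$. In the rest of the proof, hidden constants are absolute. Note that $\eta^2T=\xi^{-7}$.

*Change of measure.* Let $\alpha_t=A(p^*,\nu_t)/d$ and $\beta_t=A(q,\nu_t)/d$. At step $t$, with coordinate $i$ and $\mu=\mu(\nu_t)$, put
$$x_t=\eta e^{\theta_t/2}(p^*_i-\mu_i),\qquad y_t=\eta e^{-\theta_t/2}(q_i-\mu_i),\qquad h_t=s(x_t+y_t).$$
Define a second law on probes, with expectation $\mathrm E^*$, as follows:

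- the values of $\theta$ follow Lemma 4.1, applied to the block averages of $\alpha_t$ and $\beta_t$;
- the coordinates remain uniform;
- the sign $\sigma_t$ equals $\pm1$ with probability $(1\pm h_t)/2$.

On its support, this law has density $|\Gamma|^J\prod_t(1+\sigma_th_t)$ with respect to the original one. Since $J\ln|\Gamma|=O(\xi^{-6})$, Jensen's inequality gives
$$\ln\mathrm EZ\ge\mathrm E^*\Big[\ln Z-\sum_t\ln(1+\sigma_th_t)\Big]-O(\xi^{-6}).$$
Taylor expansion gives $\ln W=\ln F+\sum_tw_t(p^*)+O(\xi\eta^2T)$. Also,
$$\ln\min\{F,G\}+\rho\ln F\ge2s\ln\min\{F,G\}=s\ln(FG)-s|\ln(F/G)|.$$
Therefore
$$\ln\mathrm EZ\ge\mathrm E^*\Big[s\ln(FG)-\sum_t\ln(1+\sigma_th_t)\Big]+\rho\,\mathrm E^*\sum_tw_t(p^*)-s\,\mathrm E^*\Big|\ln\frac FG\Big|-O(\xi^{-6}). \tag{4.3}$$
We bound the three terms in turn. Given the past and the coordinate, for each $z\in\{x_t,y_t,h_t\}$ we have
$$\mathrm E^*\ln(1+\sigma_tz)=h_tz-z^2/2+O(\xi\eta^2). \tag{4.4}$$

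*The first term.* By (4.4), up to $O(\xi\eta^2)$, step $t$ contributes
$$\frac{h_t^2}2-\frac s2(x_t^2+y_t^2)=\frac s2\Big(2s\,x_ty_t-(1-s)(x_t^2+y_t^2)\Big).$$
We have $2\langle p^*-\mu,q-\mu\rangle\ge d\alpha_t+d\beta_t-r$. So the average of this contribution over the coordinate is at least
$$\frac{s\eta^2}2\Big(s\big(\alpha_t+\beta_t-\tfrac rd\big)-(1-s)\big(e^{\theta_t}\alpha_t+e^{-\theta_t}\beta_t\big)\Big).$$
Sum over $t$, and use the first bound of Lemma 4.1 together with $2s-1=\rho$. The first term of (4.3) is at least
$$\frac{s\eta^2}2\,\mathrm E^*\sum_t\Big(\rho(\alpha_t+\beta_t)-\frac{sr}d\Big)-O(\xi^{-6}).$$

*The second term.* By (4.1) and (4.2),
$$\rho\,w_t(p^*)\ge\frac{s\eta^2}2\,\rho\Big(\frac{br}d-\alpha_t-\beta_t\Big).$$

*The third term.* By (4.4), the increment of $\ln(F/G)$ at step $t$ has conditional mean
$$\frac{\rho\eta^2}2\big(e^{\theta_t}\alpha_t-e^{-\theta_t}\beta_t\big)+O(\xi\eta^2).$$
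By the second bound of Lemma 4.1, the sum of these means is always $O(\xi^{-6})$ in absolute value. What remains is a martingale with $T$ increments of size $O(\xi^{5/2})$. Its expected absolute value is $O(\xi^{5/2}\sqrt T)=O(\xi^{-4})$.

When we add the three bounds, $\alpha_t$ and $\beta_t$ cancel. Since $s\ge\frac12$ and $\rho b-s\ge\varepsilon/2$,
$$\ln\mathrm EZ\ge\frac{s\eta^2T}2\cdot\frac rd\,(\rho b-s)-O(\xi^{-6})\ge\xi^{-7}\Big(\frac{\varepsilon\delta}8-O(\xi)\Big)\ge\ln10 .\qquad∎$$

### 4.3 One pivot per node

*Proof of Theorem 4.1(a).* We may assume $\rho\le1$. Apply Lemma 2.1 with $\Lambda=c$ and a small constant $\zeta$, and condition on its success for $P\cup\{q\}$. Splits are computed on the images under $\psi$, with radius $r'=(1+\zeta)\kappa r=\Theta(d')$.

Define $b$ by $br'=(1-\zeta)(c-\zeta)\kappa r$, and note that $br'\le d'$. For small $\zeta$, the product $(2b-1)\rho$ exceeds $1$ by a constant. We use the certificate
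$$\phi(p,\nu')=A(p,\nu')-V(\nu')+br',$$
evaluated on the images. It satisfies (4.1) by (2.1).

The local search compares $q$, in the original space, with one point drawn from $\nu$. If the answers to $q$ have $\nu$-mass at least $\zeta/L$, this succeeds with constant probability.

Otherwise, the answers have mass at most $\zeta$ under every $\nu'\in\mathcal N$. Then the average distance from $\psi(q)$ to the image of a $\nu'$-random point is at least $br'$. By (2.1), this is (4.2), so Lemma 4.2 applies.

Thus the rule is $\rho$-good, and Lemma 3.1 with $m=1$ and $N=n$ finishes the proof. ∎

### 4.4 Logarithmic dimension

The following lemma says that if only an exponentially small fraction of cross distances are below $cr$, then their average is noticeably above $cr$.

**Lemma 4.3.** *Fix $c>1$ and $\tau\in(0,\frac12]$. Let $d$ be large enough and $1\le r\le d/c$. Let $(p,y)$ be a finitely supported random pair of points of $[0,1]^d$ that always satisfies $\Delta(p,y)\le r$. Let $p'$ be a copy of $p$ independent of this pair. If $\Pr[\Delta(p',y)<cr]\le e^{-9\tau d}$, then*
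$$\mathrm E\,\Delta(p',y)\ge\Big(c+\frac{\tau(c-1)}8\Big)r .$$

We prove it in Appendix A.

*Proof of Theorem 4.1(b).* Let $\rho_0=1/(2c-1)$. Choose a constant $\delta>0$ such that a Hamming ball of radius $\delta d$ has at most $n^{\rho_0/2}$ points. If $r<\delta d$, we look up every point within distance $r$ of $q$ in a dictionary.

From now on $r\ge\delta d$, and we use no embedding. Put
$$\tau=\frac{\rho_0}{20C},\qquad K=e^{10\tau d}\le n^{\rho_0/2},\qquad b=c+\frac{\tau(c-1)}8 .$$

*Pivots.* Draw $\lceil K(d+2)\ln(2n)\rceil$ independent pivots from $\nu$. Call them a *net* if they meet every set of the form $\{p\in S:\Delta(p,y)<cr\}$, with $y\in[0,1]^d$, that has $\nu$-mass at least $1/K$. These sets are cut out by halfspaces, so by the Sauer–Shelah lemma there are at most $(2n)^{d+1}$ of them. By a union bound, the pivots form a net with probability at least $3/4$.

*Certificate.* For $p\in S$, consider the polytope
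$$\mathcal Y(p)=\big\{y\in[0,1]^d:\ \Delta(p,y)\le r,\ \ \Delta(z,y)\ge\lceil cr\rceil\text{ for every pivot }z\big\}.$$
Let $D(p,\nu')=\min_{y\in\mathcal Y(p)}\Delta(\mu(\nu'),y)$, with $D(p,\nu')=4d$ if $\mathcal Y(p)$ is empty. Set
$$\phi(p,\nu')=A(p,\nu')-V(\nu')+D(p,\nu').$$
If no pivot answers $q$, then $q\in\mathcal Y(p^*)$, and (4.2) follows from (2.1).

We claim that (4.1) holds whenever the pivots form a net. By (2.1), we need $\mathrm E_{\nu'}D\ge br$. Note that $br\le2d$. Let $\lambda$ be the $\nu'$-mass of the points whose polytope is empty. If $\lambda\ge1/2$, the claim is immediate.

Otherwise, let $\nu''\le2L\nu$ be $\nu'$ conditioned on the remaining points, and let $y(p)$ attain $D(p,\nu')$ for each of them. By the net property, for every such $p$,
$$\Pr_{p'\sim\nu''}[\Delta(p',y(p))<cr]\le2L/K\le e^{-9\tau d}.$$
Lemma 4.3 gives $\mathrm E_{p\sim\nu''}\Delta(\mu(\nu''),y(p))\ge br$. Since $\Delta(\mu(\nu'),y)\ge(1-\lambda)\Delta(\mu(\nu''),y)$, we conclude that
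$$\mathrm E_{\nu'}D\ge(1-\lambda)^2br+4d\lambda\ge br .$$

*The rule is good.* Let $\varepsilon'>0$ be a small constant, and run the split with exponent $\rho_1=(1+\varepsilon')/(2b-1)$. Suppose that the pivots answer $q$ with probability less than $1/4$. Then, with probability at least $1/2$, they form a net and do not answer $q$. On this event Lemma 4.2 applies, so $\mathrm E[X^{\rho_1}]\ge2$. Hence the rule is $\rho_1$-good.

*Cost.* Each value of $D$ is a linear program with $d$ variables and $K\,\mathrm{poly}(d)$ integer constraints. Clarkson's algorithm [Cla95], with a polynomial-time solver for its small subproblems, solves it in expected time $K\,\mathrm{poly}(d)$. It suffices to compute $D$ from below within an additive $1$, which changes $b$ by $o(1)$, so the objective can be rounded to $O(\log d)$ bits. The rule therefore has cost $K\,\mathrm{poly}(d)$.

Apply Lemma 3.1 with $N=n$ and $m=\sqrt n$, using part (a) as the inner structure. Both ingredients have cost at most $n^{\rho_0/2+\varepsilon'}\mathrm{poly}(d)$. The resulting exponent is
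$$\frac12\Big(\rho_0+\frac1{2b-1}\Big)+O(\varepsilon')=\rho_0-\frac{b-c}{(2c-1)(2b-1)}+O(\varepsilon').$$
Here $b-c=\frac{c-1}{160C(2c-1)}$ and $2b-1\le1.01(2c-1)$. Taking $\varepsilon'$ small enough gives the stated bound. ∎

### 4.5 Small radius

Here we put the pivots in hash tables, so that the query sees only pivots that agree with it on many coordinates. Let $c\ge4$, $\varepsilon\le1/2$ and $a=c-3-\varepsilon\ge1/2$.

**Lemma 4.4.** *Fix $\Lambda\ge1$, and suppose that $P\cup\{q\}$ has diameter at most $\Lambda r$. Condition on the success of Lemma 2.1 with this $\Lambda$ and a small enough constant $\zeta$. For every $u\in[1,1/\varepsilon]$, there is a $\frac1{2au}$-good node rule of cost $u^r\mathrm{poly}(d)$. Its constants do not depend on $u$, and the cost bound holds for any diameter.*

*Proof.* The split is computed on the images under $\psi$. It uses the radius $r'=(1+\zeta)\kappa r$ and the constant certificate $\phi=br'$, where $b$ is defined by $br'=(1+au-3\zeta)\kappa r$. For small $\zeta$ we have $br'\le d'$ and $b\ge au+\frac34$. So $\frac{2b-1}{2au}\ge1+\frac\varepsilon{4c}$.

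The local search works in the original space. Let $z$ be the average of $k=\lceil8\Lambda/\varepsilon\rceil$ independent samples from $\nu$. Build $\lceil u^r\rceil$ independent tables as follows.

1. Declare each coordinate *free* with probability $1/u$, and bucket $S$ by the other coordinates.
2. Call $p$ *central* if $\sum_{i\text{ free}}(p_i-z_i)^2\le(c-1-\frac\varepsilon4)\frac r2$.
3. In each bucket, keep as pivots a maximal set of central points with pairwise distances greater than $(c-1)r$.

The query is compared with the pivots of its bucket in each table. If a bucket has pivots $p^1,\dots,p^M$, then
$$M(M-1)(c-1)r\le\sum_{j,l}\|p^j-p^l\|_2^2\le2M\sum_j\sum_{i\text{ free}}(p^j_i-z_i)^2\le M^2\Big(c-1-\frac\varepsilon4\Big)r .$$
So $M\le4c/\varepsilon$, which gives the cost bound. To show that the rule is good, let $R=(1+au/2)r$ and consider two cases, with $A$ and $V$ measured in the original space.

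*Case 1: $A(p^*,\nu')\ge R$ for all $\nu'\in\mathcal N$.* By (2.1), $A(q,\nu')\ge R-r$, so the two values sum to at least $(1+au)r$. Again by (2.1), passing to the images and dividing by $\kappa$ changes each value by at most $\frac32\zeta r$. Thus (4.2) holds for the images, and Lemma 4.2 applies.

*Case 2: $A(p^*,\nu')<R$ for some $\nu'\in\mathcal N$.* If the $k$ samples came from $\nu'$, we would have
$$\mathrm E\|p^*-z\|_2^2=A(p^*,\nu')+V(\nu')/k\le R+\varepsilon r/8 .$$
By Markov's inequality, $\|p^*-z\|_2^2\le R+\varepsilon r/4$ would then hold with constant probability. Sampling from $\nu$ instead loses a factor of at most $L^k=O(1)$. Fix such a $z$.

In one table, $q$ falls in the bucket of $p^*$ with probability at least $u^{-r}$. Conditioned on this event,
$$\mathrm E\sum_{i\text{ free}}(p_i^*-z_i)^2\le\frac1u\|p^*-z\|_2^2+\Big(1-\frac1u\Big)r\le\Big(c-1-\frac\varepsilon2\Big)\frac r2 .$$
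So $p^*$ is central with constant conditional probability. In that case, by maximality, some pivot of the bucket is within $(c-1)r$ of $p^*$, and this pivot answers $q$. Over all the tables, the local search succeeds with constant probability. ∎

*Proof of Theorem 4.1(c).* We first reduce the diameter, as in [AINR14]. Bucket $P$ by a random set of coordinates, each included with probability $1-n^{-\varepsilon/r}$. The points $p^*$ and $q$ collide with probability at least $n^{-\varepsilon}$. Given this, a point farther than $(1+2/\varepsilon)r$ from $q$ joins them with probability at most $n^{-2}$. After $O(n^\varepsilon)$ repetitions, with a structure built on every bucket, we may therefore assume that $P\cup\{q\}$ has diameter at most $\Lambda r$, where $\Lambda=2+4/\varepsilon$.

Put
$$M=\lceil1/\varepsilon\rceil,\qquad h=\frac{\ln n}{2arM},\qquad u_j=\min\{1+jh,\,1/\varepsilon\}.$$
We show by induction on $j\le M$ that sets of at most $n^{j/M}$ points have a data structure of cost
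$$Q_j=O(\log n)^j\,\mathrm{poly}(d)\,\exp\Big(r\sum_{i<j}\frac h{u_i}\Big).$$
The case $j=0$ is trivial. For the step, note that $\sum_{i<j}h/u_i\ge\ln(1+jh)\ge\ln u_j$. So the rule of Lemma 4.4 with $u=u_j$ has cost at most $Q_j$. Apply Lemma 3.1 with $m=n^{j/M}$ and $N=n^{(j+1)/M}$. The cost grows by the factor $O(\log n)\,n^{1/(2au_jM)}=O(\log n)\,e^{rh/u_j}$, as required.

Finally, $\sum_{j<M}h/u_j\le\ln(1+Mh)+h+\varepsilon Mh$, and $r(h+\varepsilon Mh)\le2\varepsilon\ln n$. Hence
$$Q_M\le n^{O(\varepsilon)}\Big(1+\frac{\ln n}{2ar}\Big)^r\mathrm{poly}(d)\le n^{O(\varepsilon)}\Big(1+\frac{\ln n}{2(c-3)r}\Big)^r\mathrm{poly}(d).$$
Rescaling $\varepsilon$ completes the proof. ∎

## 5 LSH Forest and ordinary Bit Sampling

We return to the model of [ARS17]. Each trie reads the coordinates in a uniformly random order, and a node with one point is a leaf. The query follows its own bits, checks the pivots on its path, and stops when the required child is missing.

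**Theorem 5.1.** *Fix $c\ge3/2$, and let $\rho=\log_2\frac{2c-1}{2c-2}$.*

- *With one pivot per node, computable in expected polynomial time, $O(n^\rho)$ tries solve $(c,r)$-ANN. The space is $O(n^{1+\rho}d)$ and the query time is $O(n^\rho d^2)$.*
- *On some datasets, every choice of $n^{o(1)}$ pivots per node requires $n^{\rho-o(1)}$ tries.*

*Proof.* *Two inequalities.* Note that $\rho\le1$. Put $\omega=2(2^\rho-1)=\frac1{c-1}$, so that $\omega\le2\rho$.

The function $((1-w)^{-\rho}-1)/w$ has nonnegative Taylor coefficients, so it is increasing and convex on $(0,1)$. At $w=\frac12$ it has value $\omega$ and slope $2\gamma$, where $\gamma=2\rho2^\rho-\omega$. We have $0\le\gamma\le\omega$, the upper bound because $1-2^{-\rho}\ge\rho/2$. Hence, for $w\in[0,1)$,
$$(1-w)^{-\rho}-1\ge\omega w-\gamma w(1-2w),\qquad -1\ge\omega(1-w-c)-\gamma w(1-2w). \tag{5.1}$$

*Choosing the pivots.* The root has uniform weights. At an internal node with weights $\nu$, mean $\mu$ and $m$ unused coordinates, define
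$$B(p)=\frac\gamma m\sum_i|p_i-\mu_i|\big(1-2|p_i-\mu_i|\big).$$
Then $\mathrm E_\nu B=0$ and $|B|\le2\rho$. The node runs in rounds, with $\eta=1/(4d)$.

- With probability $1-\eta$, a round multiplies each $\nu(p)$ by $1+\eta B(p)/\rho$, and then recomputes $\mu$ and $B$.
- With probability $\eta$, the round is the last one. It draws the pivot from $\nu$, splits on the next coordinate, and passes the conditional weights to the children.

The pivot of a leaf is its point.

*Upper bound.* Follow the rounds along the path of $p^*$, and define a potential $\Phi$. The process stops with $\Phi=3$ when a pivot answers $q$, or when $q$ and $p^*$ together reach a leaf or a node with $m\le cr$. In all these cases the query succeeds. The process stops with $\Phi=0$ if $q$ and $p^*$ separate first. While it runs, $\Phi=\nu(p^*)^\rho$.

Consider a splitting round. Let $\pi$ be the $\nu$-mass of the answers to $q$, and let $w_i=|p^*_i-\mu_i|$. The split alone multiplies $\nu(p^*)^\rho$, in expectation and counting separation as zero, by
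$$\lambda=\frac1m\sum_{i\text{ unused},\ p_i^*=q_i}(1-w_i)^{-\rho}.$$
In particular $\lambda\Phi\le1$. Apply the first inequality of (5.1) where $p_i^*=q_i$, and the second where $p_i^*\ne q_i$. Since $\|q-\mu\|_1\ge(1-\pi)cr$ and $m>cr$,
$$\lambda\ge1+\frac\omega m\big(\|q-\mu\|_1-cr\big)-B(p^*)\ge1-2\pi-B(p^*).$$
So the expected potential after a splitting round is at least
$$3\pi+(1-\pi)\lambda\Phi\ge\lambda\Phi+2\pi\ge(1-B(p^*))\,\Phi .$$
A reweighting round multiplies $\Phi$ by at least $1+\eta B(p^*)-O(\eta^2)$. Averaging over the two kinds, each round multiplies the expected potential by at least $1-O(\eta^2)$.

After $20d/\eta$ rounds we thus have $\mathrm E\Phi=\Omega(n^{-\rho})$. By a Chernoff bound, the process is still running with probability at most $e^{-9d}\le n^{-9}$. Hence one trie succeeds with probability $\Omega(n^{-\rho})$.

*Lower bound.* Take $r=\lceil\ln^2n\rceil$. For a suitable $d_0=(2+o(1))(c-1)r$ with $d_0\ge2(c-1)r$, a random choice gives $n$ points of $\{0,1\}^{d_0}$ with pairwise distances greater than $(c-1)r$. Pad each with $r$ zeros. The query is a uniformly random data point $p^*$ with its padding changed to ones. Its only answer is $p^*$.

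The query reaches depth $j$ only if the first $j$ coordinates avoid the padding. This has probability at most $2^{-\rho'j}$, where $\rho'=\log_2(1+r/d_0)=\rho-o(1)$ and $\rho'\le1$. With $k$ pivots per node, depth $j$ holds at most $k2^j$ pivots. So one trie succeeds with probability at most
$$\sum_{j\ge0}2^{-\rho'j}\min\{1,k2^j/n\}=O\big((k/n)^{\rho'}\log n\big).$$
A union bound over the tries completes the proof. ∎

## A Proof of Lemma 4.3

We show that if the lemma failed, a weighted average of many points would reveal too much information about one of them.

Put $f(x,y)=\Delta(x,y)-cr\in[-d,d]$, $\gamma=\tau(c-1)r$ and $\beta=e^{-9\tau d}$. Suppose that $\mathrm Ef(p',y)<\gamma/8$. Then, for large $d$,
$$\mathrm E\max\{f(p',y),0\}\le\gamma/8+\beta cr\le\gamma/4. \tag{A.1}$$
Let $(p_1,y_1),(p_2,y_2),\dots$ be independent copies of $(p,y)$, and let $U$ be uniform in $[0,1]^d$ and independent of them. Define the convex combination
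$$Y_m=\sum_{l=1}^m\tau(1-\tau)^{l-1}p_l+(1-\tau)^mU\ \in[0,1]^d .$$
Let $N=\lceil\tau^{-1}\ln(4d/\gamma)\rceil=O(\log d)$, so that $(1-\tau)^Nd\le\gamma/4$.

*Upper bound on the information.* Let $H_m$ be the differential entropy of $Y_m$, and let $\lambda=-d\ln(1-\tau)\le2\tau d$. Since $Y_m$ lies in the unit cube, $H_m\le0$. Conditioning on all the $p_l$ shows that $H_m\ge-m\lambda$. Hence $H_{2N}-H_N\le N\lambda$, and some $m\in(N,2N]$ satisfies $H_m-H_{m-1}\le\lambda$. Fix this $m$.

Given $(p_1,y_1)$, the vector $Y_m$ is distributed as a translate of $(1-\tau)Y_{m-1}$. Therefore
$$I(Y_m;y_1)\le I\big(Y_m;(p_1,y_1)\big)=H_m-(H_{m-1}-\lambda)\le4\tau d. \tag{A.2}$$

*Lower bound on the information.* Since $f$ is affine in its first argument,
$$\Big|f(Y_m,y)-\sum_{l=1}^m\tau(1-\tau)^{l-1}f(p_l,y)\Big|\le\gamma/4\qquad\text{for every }y\in[0,1]^d.$$
Consider the event $f(Y_m,y)<-\gamma/4$.

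If $y$ is an independent copy of $y_1$, the event requires $f(p_l,y)<0$ for some $l$. Its probability is then at most $2N\beta$.

If $y=y_1$, the first summand is at most $-\gamma$. By (A.1) and Markov's inequality, the other summands total less than $\gamma/2$ with probability at least $1/2$. So the event has probability at least $1/2$.

The data processing inequality now gives
$$I(Y_m;y_1)\ge\frac12\ln\frac1{2N\beta}-\ln2=4.5\,\tau d-O(\log\log d).$$
For large $d$, this contradicts (A.2). ∎
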